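# Optimal Width of Interval Estimates for Individual-Level Causal Effects Without Nuisance Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the interval estimator of Kallus, Mao and Zhou (KMZ) for conditional treatment effects under unobserved confounding can be tightened. Their interval is known not to be sharp, but its sharp successors rely on conditional quantiles. We determine exactly what can be estimated when only the reported bounds are regular in the covariates. Each KMZ endpoint is pointwise the tightest valid bound that is exact for noiseless outcomes and can be learned from its own smoothness. Learning the two endpoints of a treatment arm together reduces the worst-case ratio to the sharp width from as much as $\Gamma+1/\Gamma$ to an explicit constant $R^*(e,\Gamma)<3$, with estimation at the usual regression rate. A topological argument shows that this constant is optimal for every propensity $e$ and confounding level $\Gamma$, whichever two continuous features of the outcome distribution are assumed regular. At propensity $1/2$ the optimal ratio is $2$, and KMZ attain it.

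## 1 Introduction

Under unobserved confounding, the conditional average treatment effect (CATE) can only be bounded. KMZ [1] estimate such bounds by adversarially reweighting a kernel regression. They fit two functions per treatment arm, a lower and an upper bound. Their population interval omits a normalization constraint on the weights, so it is generally wider than the identified set [2, 4].

Restoring the constraint brings in two conditional quantiles per arm. These may be rough even when the bounds are smooth. An ordinary regression function has no such difficulty, since it can be learned from its own smoothness however the rest of the outcome distribution varies.

In this paper, we find the narrowest valid intervals that keep this property. We obtain the following results.

- We prove that neither KMZ endpoint can be improved on its own, at any outcome distribution (Theorem 2).
- We construct intervals that need no quantiles and are within a factor $3$ of the sharp width, for all outcome distributions, propensities and $\Gamma$. They can be estimated at the regression rate for their own smoothness (Theorems 1 and 3).
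- Our main result is a matching lower bound, which gives the optimal factor in closed form for every propensity and $\Gamma$ (Theorem 3).
- We show that even estimators that need only be conservative, rather than consistent, lose a factor of at least $3/2$ (Theorem 4).

## 2 Related work

**Sensitivity analysis.** We use Tan's marginal sensitivity model [5]. Dorn and Guo [2] derived its sharp bounds and showed that the self-normalized bounds of Zhao, Small and Bhattacharya [6] are conservative. Dorn, Guo and Kallus [3] expressed the sharp bounds through conditional value at risk (CVaR). The B-learner [4] estimates sharp CATE bounds, with a remainder that involves squared quantile errors. Yadlowsky et al. [7] use expectile regression for bounds in Rosenbaum's model. These works do not determine the attainable width without nuisance regularity.

**Elicitability.** The KMZ endpoints are expectiles. Expectiles have convex level sets and CVaR does not, and expectiles are the only elicitable law-invariant coherent risk measures [8, 9, 10]. Theorem 2 uses a mixing argument in this tradition, but assumes no coherence. The number of auxiliary functions needed for *exact* elicitation is studied in [11, 12]. Expectiles and CVaR are compared in [13, 14], from which we borrow the reduction to binary outcomes. To our knowledge, the best *approximation* available from two functions, and the intervals attaining it, are new.

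**Techniques.** Hiding a mixture in fine covariate cells is a standard device in distribution-free lower bounds [15]. Our estimating equations resemble Huber's joint equations for location and scale [16].

## 3 Problem Set-up

We observe i.i.d. triples $(X_i,T_i,Y_i)$ with $X\in[0,1]^d$, $T\in\{0,1\}$ and $Y=Y(T)\in[-1,1]$. As in [1], the nominal propensity $e_t(x)=\mathbb P(T=t\mid X=x)$ is known. Conditioning additionally on $Y(t)$ changes its odds by a factor of at most $\Gamma>1$.

Fix an arm $t$, and let $F_x$ be the law of $Y$ given $X=x,T=t$. For a propensity value $e\in(0,1)$, put
$$a=e+\frac{1-e}{\Gamma},\quad b=e+(1-e)\Gamma,\quad \kappa=b-a,\quad \rho=\frac ba,\quad p_0=\frac1{\Gamma+1},$$
and let $\psi(z)=\max(az,bz)$. Then $\Gamma a+b=\Gamma+1$ and $\kappa p_0=1-a$. Also, $\rho\ge\Gamma$ exactly when $e\le1/2$. Throughout, $w$ and $w'$ denote weights with values in $[a,b]$.

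For $Y\sim F$, the KMZ interval is
$$I^K(F)=[L^K,U^K]=\Big[\min_w\frac{\mathbb E[wY]}{\mathbb Ew},\ \max_w\frac{\mathbb E[wY]}{\mathbb Ew}\Big].\tag{1}$$
Equivalently, $\mathbb E\psi(Y-U^K)=\mathbb E\psi(L^K-Y)=0$.

The sharp interval $I^*=[L^*,U^*]$ for the mean potential outcome adds the constraint $\mathbb Ew=1$. With $Q$ the quantile function of $F$, it is given by [2, 3]
$$U^*(Y)=\min_q\{q+\mathbb E\psi(Y-q)\}=a\,\mathbb EY+\kappa\int_{1-p_0}^1Q,\qquad L^*(Y)=-U^*(-Y).\tag{2}$$
Any $(1-p_0)$-quantile attains the minimum. With $\omega(p)=\kappa\min(p,1-p,p_0)$, the sharp width is therefore
$$W(F)=\kappa\int_0^{p_0}\{Q(1-s)-Q(s)\}\,ds=\int\omega(\mathbb P(Y>y))\,dy.\tag{3}$$

**Definition 1 (Inflation).** At a given $e$, a *rule* assigns an interval $I(F)$ to each law $F$ on $[-1,1]$. It is *valid* if $I(F)\supseteq I^*(F)$ for all $F$. Its *inflation* is the least $R$ such that $|I(F)|\le R\,W(F)$ for all $F$.

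As in [1], the arms combine into the CATE interval $[L_1-U_0,\,U_1-L_0]$. Sharp intervals combine into the sharp CATE interval [2, 4]. Widths add, so the CATE inflation is the larger of the two arms' inflations.

**Definition 2 (Learnability).** A *summary* $S$ maps laws on $[-1,1]$ to a Euclidean space. In the model $\mathcal M(S)$, $X$ is uniform, $e_t\equiv e$, and $x\mapsto F_x$ takes finitely many values, all in one level set of $S$. A functional $\phi$ is *learnable from $S$* if there are estimators $\hat\phi_n$ such that, for an independent covariate draw $X_0$,
$$\sup_{\mathcal M(S)}\mathbb E\min\{1,|\hat\phi_n(X_0)-\phi(F_{X_0})|\}\to0 .$$

This definition asks for consistency only when $S(F_x)$ is constant in $x$. Our lower bounds therefore apply under any smoothness assumption on $S(F_x)$ that allows constants. We identify intervals with their endpoints, and continuity of summaries always refers to total variation.

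## 4 An Optimal Interval Estimator

### 4.1 Population estimands

For $\lambda\in\mathbb R$, let
$$u=1-\lambda(1-a),\qquad v=1+\lambda(b-1)=\Gamma+1-\Gamma u.$$
Call $\lambda$ *admissible* if $u,v>0$. Define $I_\lambda(F)=[c-r,c+r]$, where $(c,r)$ solves
$$\mathbb E\psi(Y-c-\lambda r)=(1-\lambda)r,\qquad \mathbb E\psi(c-\lambda r-Y)=(1-\lambda)r.\tag{4}$$
This replaces the quantiles in (2) by the thresholds $c\pm\lambda r$, which are read off the interval itself.

**Proposition 1.** *For admissible $\lambda$, equations (4) have a unique solution and $I_\lambda$ is valid. Moreover $I_1=I^K$, and its inflation is*
$$R^K(e,\Gamma)=\max\Big\{\frac1a+\frac1b,\ \frac{\Gamma+1}{a+b}\Big\}.$$

In particular, $R^K(1/2,\Gamma)=2$, and $R^K\to\Gamma+1/\Gamma$ as $e\to0$.

### 4.2 The functional interval estimator

Let $\lambda$ be a measurable function of the propensity. For $\theta=(c,r)$, set
$$G_+=\psi(y-c-\lambda r)-(1-\lambda)r,\qquad G_-=\psi(c-\lambda r-y)-(1-\lambda)r,$$
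$$\Psi_e(y;\theta)=\big(G_+-G_-,\ \nu(G_++G_-)\big)^\top,\qquad \nu=(u+v)/\kappa.$$
Fix a point $x$, a smoothness $\gamma>0$ and a bandwidth $h$. Let $z_i$ list the monomials in $(X_i-x)/h$ of degree less than $\gamma$, starting with $1$. Let $K_i=\mathbb I(T_i=t,\|X_i-x\|_\infty\le h)/e_t(X_i)$, and solve
$$M_n(\Theta):=\frac1{nh^d}\sum_iK_i\,\Psi_{e_t(X_i)}(Y_i;\Theta z_i)\,z_i^\top=0\tag{5}$$
for the coefficient matrix $\Theta$. The estimate $\hat\theta(x)$ is its first column, or zero if $\sum_iK_iz_iz_i^\top$ is singular.

**Theorem 1.** *Suppose that, for some $\epsilon>0$,*

1. *the density of $X$ lies in $[\epsilon,1/\epsilon]$;*
2. *$e_t(x)\in[\epsilon,1-\epsilon]$ and $u,v\ge\epsilon$ for all $x$;*
3. *the solution $\theta(x)$ of (4) for $(e_t(x),F_x)$ has $\gamma$-Hölder norm at most $H$.*

*Then, with $h=n^{-1/(2\gamma+d)}$,*
$$\sup_x\mathbb E\min\{1,|\hat\theta(x)-\theta(x)|\}\le C\,n^{-\gamma/(2\gamma+d)},$$
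*where $C$ depends only on $(\Gamma,d,\gamma,\epsilon,H)$. The same holds for $U^K$ alone, using $\Psi=\psi(y-\theta)$ and assuming smoothness of that endpoint only, and symmetrically for $L^K$.*

Nothing else is assumed about $F_x$. In particular, each of $I_\lambda$, $U^K$ and $L^K$ is learnable from itself.

### 4.3 Limits on sharpness

We first treat endpoints that are learned separately.

**Theorem 2.** *Suppose that $U\ge U^*$, that $U(\delta_y)=y$ for all point masses $\delta_y$, and that $U$ is learnable from itself. Then $U(F)\ge U^K(F)$ for every $F$. The symmetric statement holds for lower bounds.*

Learning the two endpoints together does allow an improvement. Its exact extent is given by
$$R^*(e,\Gamma)=\begin{cases}2+\dfrac{\rho-\Gamma}{\Gamma+1}\max\Big\{\dfrac{\Gamma-3}{\rho-1},\ -\dfrac1\rho\Big\},& e\le\frac12,\\[3mm] \dfrac{\max\{\Gamma+\rho+2,\ \ 2\Gamma,\ \ \Gamma-\rho+2(\sqrt{\Gamma+1}-1)^2\}}{\Gamma+1},& e>\frac12.\end{cases}\tag{6}$$

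**Theorem 3.** *Fix $e\in(0,1)$ and $\Gamma>1$.*

*(i) Every valid rule that is learnable from itself, or from any continuous summary with values in $\mathbb R^2$, has inflation at least $R^*(e,\Gamma)$.*

*(ii) The rule $I_{\lambda^*}$ has inflation exactly $R^*$, where $\lambda^*=(1-u^*)/(1-a)$ and*
$$u^*=\begin{cases}\min\Big\{\dfrac{(\Gamma+1)(1-1/R^*)}{\Gamma-1},\ \dfrac{\Gamma+1-1/R^*}{\Gamma}\Big\},&e\le\frac12,\\[2mm] 1/R^*,&e>\frac12.\end{cases}$$

*(iii) The choice $\lambda^\circ=(1+e)/\{3(1-a)\}$ has inflation at most $3$.*

From (6), $R^*<3$, and $R^*\to3$ as $e\to0$ and then $\Gamma\to\infty$. So $3$ is the best universal constant. Also $R^*(1/2,\Gamma)=2=R^K(1/2,\Gamma)$, so the KMZ interval is optimal at balanced propensities for every $\Gamma$.

### 4.4 Personalized decisions

Regard outcomes as losses. The policy of [1] takes the better action when the CATE interval determines it, and otherwise follows a default.

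**Corollary 1.** *Consider the policy built from any four endpoints that satisfy the hypotheses of Theorem 2. For every CATE function in the identified set, the population KMZ policy has no larger risk. It therefore has no larger worst-case regret against the default.*

Indeed, the KMZ interval is contained in the competing one. Where it determines an action, that action is optimal. Elsewhere, both policies follow the default.

### 4.5 Extension: conservative estimates

One might drop consistency and ask only for coverage with a short interval. Call estimates $\hat I_n$ *$R$-tight given $S$* if, for every $\epsilon>0$,
$$\inf_{\mathcal M(S)}\mathbb P\big(I^*(F_{X_0})\subseteq\hat I_n(X_0),\ \ |\hat I_n(X_0)|\le R\,W(F_{X_0})+\epsilon\big)\to1 .$$

**Theorem 4.** *Suppose $R$-tight estimates exist given a continuous summary $S$, with $R<\infty$. Then $S$ cannot be real-valued. If $S$ takes values in $\mathbb R^2$, then*
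$$R\ \ge\ \max\Big\{\frac{2\Gamma}{\Gamma+1},\ \frac{\Gamma+1+2b}{(\Gamma+1)(2-a)}\Big\}\ \ge\ \frac32 .$$

Unlike Theorem 3, this bound is not claimed to be exact for all parameters.

### 4.6 Practical considerations

**Scope.** Our lower bounds do not rule out sharp estimation when the whole conditional density is smooth in fixed dimension, as [1] assumes. They concern outcome distributions that vary across many more than $n^2$ covariate cells. For example, the proofs apply unchanged to $d\ge3\log_2n$ uniform binary covariates.

**Choice of $\lambda$.** Theorem 3 concerns the worst case, so $I_{\lambda^*}$ need not lie inside $I^K$ at a given law. Each rule requires smoothness of its own endpoints. Since $\lambda^*$ jumps at $e=1/2$, the smooth choice $\lambda^\circ$ is preferable when the propensity crosses that value.

## 5 Numerical illustration

The table evaluates the closed-form constants for one arm.

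| $\Gamma$ | $e$ | KMZ inflation | Optimal inflation | Bound of Theorem 4 |
|---|---|---|---|---|
| 2 | 0.5 | 2.00 | 2.00 | 1.60 |
| 2 | 0.1 | 2.34 | 1.86 | 1.56 |
| 5 | 0.1 | 3.79 | 2.25 | 1.67 |
| 5 | 0.9 | 2.59 | 1.67 | 1.67 |
| 20 | 0.05 | 10.31 | 2.73 | 1.90 |

## 6 Conclusion

The KMZ endpoints are the tightest valid bounds that are exact on noiseless outcomes and can each be learned like a regression function. Coupling the endpoints brings the width within a factor $3$ of sharp, and (6) is the exact limit for any two continuous summaries per arm. The optimal constant for three summaries remains open.

## Appendix A. Population bounds

Let $g(z)=1+\lambda(z-1)$ and $\ell(z)=g(z)/z$. Then $g(a)=u$, $g(b)=v$ and $\lambda\kappa=v-u$.

**Lemma 1.** *Let $\lambda$ be admissible, $\zeta=\kappa/(a+b)$, and $\mu=2(1-\sqrt\zeta)\min(a,\nu u,\nu v)$. For all $y,\theta,\theta'$,*
$$-\langle\Psi_e(y;\theta)-\Psi_e(y;\theta'),\theta-\theta'\rangle\ge\mu|\theta-\theta'|^2.$$

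*Proof.* Write $\theta-\theta'=(\dot c,\dot r)$. Difference quotients of $\psi$ lie in $[a,b]$. So for some $w,w'\in[a,b]$, the increments of $G_+$ and $G_-$ are $-w\dot c-g(w)\dot r$ and $w'\dot c-g(w')\dot r$. The left side therefore equals
$$(w+w')\dot c^2+\nu\{g(w)+g(w')\}\dot r^2+(\lambda+\nu)(w-w')\dot c\dot r.$$
Since $\nu=|\lambda|+2\min(u,v)/\kappa$, we have $|\lambda+\nu|\le2\nu$ and $\nu|w-w'|\le g(w)+g(w')$. Also $|w-w'|\le\zeta(w+w')$. By the AM–GM inequality, the cross term is at most $\sqrt\zeta$ times the sum of the other two in absolute value. ∎

A continuous strongly monotone map of Euclidean space is a bijection [17, §11], so (4) has a unique solution. Taking $q=c+\lambda r$ in (2) gives $c+r\ge U^*$, and symmetrically $c-r\le L^*$. Thus $I_\lambda$ is valid.

Next, let $u,v\ge0$, and suppose $(Y,c,r)$ satisfies (4) with "$\le$" in both equations. Since $\psi(z)\ge wz$,
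$$\frac{\mathbb E[wY]}{\mathbb Ew}-\frac{\mathbb E[w'Y]}{\mathbb Ew'}\le r\{\ell(\mathbb Ew)+\ell(\mathbb Ew')\}.\tag{7}$$
If (4) holds exactly, equality is attained by
$$w=a+\kappa\,\mathbb I(Y>c+\lambda r),\qquad w'=a+\kappa\,\mathbb I(Y<c-\lambda r).\tag{8}$$

Now take $Y=y+\Delta B_p$, with $B_p$ Bernoulli$(p)$ and $0<p<1$. For $w=a+\kappa B_p$ and $w'=a+\kappa(1-B_p)$,
$$\frac{\mathbb E[wB_p]}{\mathbb Ew}=p+\frac{\kappa p(1-p)}{\mathbb Ew},\qquad \frac{\mathbb E[w'B_p]}{\mathbb Ew'}=p-\frac{\kappa p(1-p)}{\mathbb Ew'}.$$
Moreover $\mathbb Ew+\mathbb Ew'=a+b$ and $\mathbb Ew\,\mathbb Ew'=ab+\kappa^2p(1-p)$. Apply (7) with this $w$ and, in turn, this $w'$, then $w'\equiv a$, then $w'\equiv b$. This gives
$$\Delta\,\omega(p)\le r\,m(p)A_j(p),\qquad j=1,2,3,\tag{9}$$
where
$$m(p)=\min\Big\{\frac1{1-p},\frac1p,\frac{p_0}{p(1-p)}\Big\},\qquad A_1=\frac{\rho u+v+2(v-u)(\rho-1)p(1-p)}{\rho+1},$$
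$$A_2=2u(1-p)+(\rho u+v)p,\qquad A_3=(u+v/\rho)(1-p)+2vp.$$
For $u\in[0,1+1/\Gamma]$, define
$$\Phi(u)=\inf_{p,j}m(p)A_j(p).$$

**Lemma 2.** *For admissible $\lambda$, the inflation of $I_\lambda$ is $2/\Phi(u)$. In the infimum, $A_2$ may be omitted if $\lambda\le1$, and $A_3$ may be omitted if $\lambda\ge0$.*

*Proof.* Let $r(Y)$ be the half-width. Validity gives $r(B_p)>0$, so the weights (8) for $B_p$ are not both constant. Replacing $B_p$ by $1-B_p$ preserves $r$ and $\omega$ and exchanges the two weights, so we may assume $w$ is nonconstant. Then (9) is an equality for some $j$.

The case $w'\equiv a$ requires $B_p\ge c-\lambda r$ almost surely. Then $(1-\lambda)r<0$ by (4), so $\lambda>1$. The case $w'\equiv b$ requires $c+\lambda r<1<c-\lambda r$, so $\lambda<0$. Hence $\inf_p\omega(p)/r(B_p)=\Phi(u)$, with the stated omissions.

For general $Y$, use the weights (8) and write $Y=-1+\int_{-1}^1\mathbb I(Y>y)\,dy$. Applying (7) to each indicator, and then (3), gives
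$$r(Y)\le\int r(\mathbb I(Y>y))\,dy\le W(Y)/\Phi(u).\qquad∎$$

**Lemma 3.** *The maximum of $\Phi$ on $[0,1+1/\Gamma]$ is $2/R^*$. It is attained at the interior point $u^*$ of Theorem 3.*

*Proof.* Define
$$\Phi_1=\frac{\rho u+v}{\rho+1},\qquad \Phi_2=2p_0(u+v),\qquad \Phi_3=p_0\big(\sqrt{2u}+\sqrt{\rho u+v}\big)^2 .$$

**Step 1: the infima over $p$.** Minimizing separately over the three terms of $m$ gives, for $x,z\ge0$,
$$\inf_pm(p)\{(1-p)x+pz\}=\min\{x,\ z,\ p_0(\sqrt x+\sqrt z)^2\}.$$
Taking $p\to0$ and $p=1/2$ gives $\inf mA_1\le\min(\Phi_1,\Phi_2)$. We claim equality when $2v\ge\Phi_1$.

Write $A_1=\Phi_1+\chi p(1-p)$. Then $\Phi_1+\chi\ge0$. This is clear if $v\ge u$, and otherwise follows from
$$\Phi_1+\chi=\frac{2(u-v)}{\rho+1}+2v-\Phi_1.$$
Hence $A_1/(1-p)\ge\Phi_1+(\Phi_1+\chi)p\ge\Phi_1$, and symmetrically $A_1/p\ge\Phi_1$. Finally, $p_0A_1/\{p(1-p)\}$ is smallest at $p=1/2$. This proves the claim.

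In particular, $\Phi\le\min\{\Phi_1,\Phi_2,\Phi_3,2u,2v\}$ everywhere. If $0<u\le1$, then $\lambda\ge0$ and $v\ge u$, so Lemma 2 gives
$$\Phi(u)=\min\{\Phi_1,\Phi_2,\Phi_3,2u\}.\tag{10}$$

**Step 2: $e>1/2$, so $\rho<\Gamma$.** Substituting $v=\Gamma+1-\Gamma u$ shows that $2u\le\Phi_i$ exactly when $(\Gamma+1)/u$ is at least the $i$th entry of the maximum in (6). By (10), $\Phi(u^*)=2u^*$ at $u^*=1/R^*<1$. Smaller $u$ are no better, because $\Phi\le2u$.

For larger $u$, pick $i$ with $\Phi_i(u^*)=2u^*$. It suffices to show that $\Phi_i$ decreases beyond $u^*$. This is clear for $i=1,2$.

If $i=3$, put $\sigma=\sqrt{\Gamma+1}-1$. The concave function $\sqrt{2u}+\sqrt{\Gamma+1-(\Gamma-\rho)u}$ has derivative $\{1-(\Gamma-\rho)/(2\sigma)\}/\sqrt{2u^*}$ at $u^*$. The third entry in (6) is at least the second, so $\Gamma-\rho\ge2\Gamma-2\sigma^2=4\sigma$. The derivative is therefore negative.

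**Step 3: $e\le1/2$, so $\rho\ge\Gamma$.** Now $\Phi_1$ is nondecreasing with $\Phi_1(1)=1$, while $\min(\Phi_2,2v)$ decreases strictly to zero. At $u=a$ the latter is at least $1$, because $2b\ge\Gamma+1$. The two functions therefore cross at an interior point $u^*\ge a$, and $\Phi\le\Phi_1(u^*)$ everywhere.

Eliminating $u$ gives the identities
$$2(\Gamma-1)(\rho+1)\Phi_1+(\rho-\Gamma)(\Gamma+1)\Phi_2=2(\Gamma+1)(\rho-1),$$
$$\Gamma(\rho+1)\Phi_1+(\rho-\Gamma)v=\rho(\Gamma+1).$$
They show that the values of $2/\Phi_1$ where $\Phi_1=\Phi_2$ and where $\Phi_1=2v$ are the two alternatives in (6). The first crossing has the larger value, so $\Phi_1(u^*)=2/R^*$. Solving $\min(\Phi_2,2v)=2/R^*$ gives the stated $u^*$.

It remains to check that $\Phi(u^*)=\Phi_1(u^*)$. Step 1 gives $\inf mA_1=\Phi_1$ at $u^*$. Since $u^*\ge a$ means $\lambda\le1$, we may omit $A_2$. If $u^*\le1$, we may also omit $A_3$. If $u^*>1$, then $4p_0=\Phi_2(1)>\Phi_1(u^*)\ge1$. Hence $m\ge1$, and $mA_3\ge\min(u+v/\rho,2v)\ge\Phi_1$ at $u^*$. ∎

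*Proof of Proposition 1.* Existence, uniqueness and validity were shown above, and (4) reduces to (1) at $\lambda=1$. There $(u,v)=(a,b)$ and only $A_1$ matters. So
$$\Phi=\min(\Phi_1,\Phi_2)=\min\Big\{\frac{2ab}{a+b},\ \frac{2(a+b)}{\Gamma+1}\Big\}.\qquad∎$$

*Proof of Theorem 3(ii) and (iii).* Part (ii) follows from Lemmas 2 and 3.

For (iii), $u=(2-e)/3\in(1/3,2/3)$, so $2u$ and $\Phi_2$ exceed $2/3$. Also
$$\Phi_1=1-(1-u)\frac{\rho-\Gamma}{\rho+1},\qquad\Phi_3\ge1-u\frac{\Gamma-\rho}{\Gamma+1},\qquad a(\rho-\Gamma)=(\Gamma-1)(1-2e).$$
If $e\le1/2$, then $\Phi_3\ge1$, and $b\ge(1-e)\Gamma$ gives $\Phi_1\ge1-\frac{(1+e)(1-2e)}{3(1-e)}\ge\frac23$.

If $e\ge1/2$, then $\Phi_1\ge1$, and $a\ge e$ gives $\Phi_3\ge1-\frac{(2-e)(2e-1)}{3e}\ge\frac23$. Now apply (10). ∎

## Appendix B. Estimation

*Proof of Theorem 1.* Under the assumptions, $\Psi$ is uniformly Lipschitz in $\theta$, and the constant $\mu$ of Lemma 1 is uniformly positive.

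Let $\hat\Sigma=(nh^d)^{-1}\sum_iK_iz_iz_i^\top$. For $h\le1/2$, the window contains a cube of side $h$ that lies in $[0,1]^d$ and has a corner at $x$. The smallest eigenvalue of $\mathbb E\hat\Sigma$ is therefore at least some constant $2c_1>0$. By Chebyshev's inequality, that of $\hat\Sigma$ is at least $c_1$, except with probability $O((nh^d)^{-1})$.

On this event, Lemma 1 makes $-M_n$ strongly monotone with constant $\mu c_1$. So (5) has a unique root $\hat\Theta$, and for any $\Theta^*$,
$$|\hat\Theta-\Theta^*|\le|M_n(\Theta^*)|/(\mu c_1).$$
Let $\Theta^*$ contain the rescaled Taylor coefficients of $\theta$ at $x$. Then $|\Theta^*z_i-\theta(X_i)|=O(h^\gamma)$ inside the window.

By (4), $\Psi_{e_t(X)}(Y;\theta(X))$ has mean zero given $X$ and $T=t$. It is also bounded. Hence each entry of $M_n(\Theta^*)$ has mean $O(h^\gamma)$ and variance $O((nh^d)^{-1})$, which gives the rate.

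For $U^K$ alone, the map $\theta\mapsto-\psi(y-\theta)$ is strongly monotone with constant $a$, and the same proof applies. Reflection handles $L^K$. ∎

## Appendix C. Lower bounds

**Lemma 4.** *Let $F_1,\dots,F_k$ lie in one level set of $S$, and let $\bar F=\sum_js_jF_j$ be a mixture with positive weights.*

*(a) If $\phi$ is learnable from $S$, then $\phi(F_1)=\dots=\phi(F_k)=\phi(\bar F)$. Moreover, $\phi$ is continuous.*

*(b) If $R$-tight estimates exist given $S$, or a valid rule with inflation $R$ is learnable from $S$, then*
$$\operatorname{diam}\big(I^*(\bar F)\cup I^*(F_1)\cup\dots\cup I^*(F_k)\big)\le R\min_jW(F_j).\tag{11}$$

*Proof.* Cut the cube into $N$ equal cells. Independently give each cell the law $F_j$ with probability $s_j$, and set the other arm's outcomes to zero. Every realization belongs to $\mathcal M(S)$.

The points $X_0,\dots,X_n$ occupy distinct cells except with probability at most $(n+1)^2/N$. Given such covariates, the data are distributed as under $F_x\equiv\bar F$, and the label at $X_0$ is independent of them.

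Let $\epsilon_n$ be the maximal risk in Definition 2. Sending $N\to\infty$ gives
$$\sum_js_j\,\mathbb E_{\bar F}\min\{1,|\hat\phi_n(X_0)-\phi(F_j)|\}\le\epsilon_n .$$
The distribution with $F_x\equiv\bar F$ also belongs to $\mathcal M(S)$. Under it, $\hat\phi_n(X_0)$ thus converges in probability both to $\phi(\bar F)$ and to each $\phi(F_j)$. These values must agree.

Comparing two models with constant $F_x$ gives $\min\{1,|\phi(F)-\phi(F')|\}\le2\epsilon_n+n\,\mathrm{TV}(F,F')$ for every $n$. This proves continuity.

For (b), apply the same argument to the indicator that tightness fails. Under $\bar F$, with probability tending to one, $\hat I_n(X_0)$ covers all the intervals in (11) and has length at most $R\min_jW(F_j)+\epsilon$. For a learnable rule, (11) follows from (a). ∎

*Proof of Theorem 2.* Let $c=U(F)\ge-1$. If $c>1$, there is nothing to prove. Otherwise $U(\delta_c)=c$, so Lemma 4 gives $U(\bar F)=c$ for $\bar F=(1-s)\delta_c+sF$.

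For $0<s<p_0$, the point $c$ is a $(1-p_0)$-quantile of $\bar F$. Validity and (2) give
$$c\ge U^*(\bar F)=c+s\,\mathbb E_F\psi(Y-c).$$
Thus $\mathbb E_F\psi(Y-c)\le0$, which means $c\ge U^K(F)$. ∎

The next lemma shows that two summaries that track location and scale cannot also separate shapes. Fix $0<\eta<p_0$, and let $Z_p=B_p+\eta^2V$, where $V$ is independent and uniform on $[-1,1]$. By (2) and Jensen's inequality,
$$\omega(p)\le W(Z_p)\le\omega(p)+2\eta^2\le(1+2\eta/\kappa)\,\omega(p),\qquad p\in[\eta,1-\eta].\tag{12}$$

**Lemma 5.** *Let $S$ be continuous with values in $\mathbb R^2$, and suppose (11) always holds with some $R<\infty$. Then a single level set of $S$ contains, for every $p\in[\eta,1-\eta]$, the law $F_p$ of some $y_p+\Delta_pZ_p$ with $\Delta_p>0$. No continuous real-valued summary satisfies (11) with $R<\infty$.*

*Proof.* Let $\Omega=[-2R^2,2R^2]\times[1,2R]$. For $(c,r)\in\Omega$, let $F_{p,c,r}$ be the law of the increasing affine image of $Z_p$ whose sharp interval is $[\xi(c-r),\xi(c+r)]$. Choose $\xi>0$ so small that all these laws are supported in $[-1,1]$. Because of the uniform noise, they depend continuously on $(p,c,r)$ in total variation. Write $S_p(c,r)=S(F_{p,c,r})$.

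If $S_p(c,r)=S_{p'}(c',r')$, then (11) gives $r\le Rr'$ and $|c-c'|<4R^2$. So $(c,r)$ and $(c',r')$ cannot lie on opposite sides of $\Omega$.

For $i=1,2$, consider the sides of $\Omega$ where coordinate $i$ is smallest and largest. Let $E_i^-$ and $E_i^+$ be the unions of their images under all the maps $S_p$. These are disjoint compact sets. Define $J:\mathbb R^2\to\mathbb R^2$ by
$$J_i(z)=\operatorname{dist}(z,E_i^-)-\operatorname{dist}(z,E_i^+).$$
Then $J_i<0$ on $E_i^-$ and $J_i>0$ on $E_i^+$. On $\partial\Omega$, the linear homotopy from $J\circ S_p$ to the centered identity therefore never vanishes. So the Brouwer degree $\deg(J\circ S_p,\Omega,0)$ equals $1$.

The product formula for the degree [17, §5] states that
$$\deg(J\circ S_{1/2},\Omega,0)=\sum_D\deg(S_{1/2},\Omega,D)\,\deg(J,D,0),$$
where $D$ ranges over the bounded components of $\mathbb R^2\setminus S_{1/2}(\partial\Omega)$. Some term is nonzero. Hence there is a point $z$ with $J(z)=0$ and $\deg(S_{1/2},\Omega,z)\ne0$.

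Since $J$ has no zero on any $S_p(\partial\Omega)$, none of these sets contains $z$. Homotopy invariance gives $\deg(S_p,\Omega,z)\neq0$ for every $p$. Thus every $S_p$ takes the value $z$.

A nonzero degree also forces the image of $S_p$ to contain a neighborhood of $z$. This is impossible if $S$ takes values in a line. ∎

*Proof of Theorem 3(i).* By Lemma 4(a), a rule that is learnable from itself is a continuous summary. So it suffices to consider a valid rule $I$, with inflation $R<\infty$, that is learnable from a continuous $S$.

Take the laws $F_p$ of Lemma 5. By Lemma 4(a), $I$ assigns one interval to all of them and to their mixtures. Change outcome coordinates affinely so that this interval is $[-1,1]$, and write $Y_p=y_p+\Delta_pZ_p$ in the new coordinates. The inflation bound and (12) give
$$\Delta_p\,\omega(p)\ge\frac{2}{R(1+2\eta/\kappa)}.\tag{13}$$

**Step 1: common thresholds.** The function $H_p(q)=q+\mathbb E\psi(Y_p-q)$ is convex and tends to infinity with $|q|$. Validity on mixtures gives, for all $p,p'$,
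$$\max_{s\in[0,1]}\min_q\{sH_p(q)+(1-s)H_{p'}(q)\}\le1.$$
By the minimax theorem, the compact intervals $\{H_p\le1\}$ intersect pairwise. They therefore have a common point $q$. The same argument for $-Y_p$ gives $q'$, so that for all $p$,
$$q+\mathbb E\psi(Y_p-q)\le1,\qquad q'+\mathbb E\psi(-Y_p-q')\le1 .$$
By Jensen's inequality, both remain true when $Y_p$ is replaced by $Y'_p=y_p+\Delta_pB_p$.

**Step 2: symmetrization.** For each $p$, let $Y_p''=y_{1-p}+\Delta_{1-p}(1-B_p)$, which has the law of $Y'_{1-p}$. Put
$$\lambda=\frac{q+q'}2,\qquad \tilde Y_p=\frac{Y'_p-Y''_p}2=\text{const}+\frac{\Delta_p+\Delta_{1-p}}2B_p .$$
Convexity of $\psi$ gives $\mathbb E\psi(\pm\tilde Y_p-\lambda)\le1-\lambda$ for both signs. Averaging these gives $\psi(-\lambda)\le1-\lambda$, which says that $u,v\ge0$.

So (9) applies with $c=0$ and $r=1$. Together with (13), it gives
$$m(p)A_j(p)\ge\frac2{R(1+2\eta/\kappa)}\qquad\text{for all }j\text{ and all }p\in[\eta,1-\eta].$$

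**Step 3: passage to the limit.** The value $u$ depends on $\eta$ but lies in $[0,1+1/\Gamma]$. Let $\eta\to0$ along a subsequence on which it converges. Each $A_j(p)$ is continuous in $u$, so the limit satisfies $\Phi(u)\ge2/R$. Lemma 3 gives $R\ge R^*$. ∎

*Proof of Theorem 4.* Lemmas 4 and 5 rule out real-valued $S$. For $S$ with values in $\mathbb R^2$, take the laws $F_p$ of Lemma 5, each of which consists of two clusters. By (3), any measures $\mu_+,\mu_-\le F$ with equal mass at most $p_0$ satisfy
$$W(F)\ge\kappa\Big(\int y\,d\mu_+-\int y\,d\mu_-\Big).\tag{14}$$
Below, a portion of a cluster means a scalar multiple of its measure. For each pair of laws, we rescale so that the smaller sharp width is $1$. Then $\Delta_p\omega(p)\ge1-o(1)$ as $\eta\to0$, by (12).

**First pair.** Take $\bar F=sF_{1/2}+(1-s)F_\eta$, where $s/2+(1-s)\eta=p_0$. Then $s\to2p_0$. Let $\mu_+$ consist of the two upper clusters, and let $\mu_-$ take matching masses from the respective lower clusters. By (11) and (14),
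$$R\ge\kappa\{s\Delta_{1/2}/2+(1-s)\eta\Delta_\eta\}\ge2-2p_0-o(1).$$
This gives $R\ge2\Gamma/(\Gamma+1)$.

**Second pair.** Let $y$ and $y'$ be the centers of the heavy clusters of $F_\eta$ and $F_{1-\eta}$. Put $\sigma=\eta(\Delta_\eta+\Delta_{1-\eta})/2\ge1/\kappa-o(1)$. Jensen's inequality gives $U^*(F_\eta)\ge y+b\eta\Delta_\eta$ and $L^*(F_{1-\eta})\le y'-b\eta\Delta_{1-\eta}$. So (11) implies
$$R\ge2b\sigma-(y'-y).$$

In the even mixture of these two laws, let $\mu_+$ consist of the light cluster of $F_\eta$ and mass $p_0-\eta/2$ from the cluster at $y'$. Let $\mu_-$ consist of the light cluster of $F_{1-\eta}$ and the same mass from the cluster at $y$. Then (11) and (14) give
$$R\ge\kappa\sigma+\kappa(p_0-\eta)(y'-y).$$
Eliminating $y'-y$ and letting $\eta\to0$ yields $R(2-a)\ge1+2bp_0$, which is the second bound.

Finally, the first bound is at least $3/2$ when $\Gamma\ge3$. The second is at least $3/2$ when $\Gamma\le3$, because $2(\Gamma+1+2b)-3(\Gamma+1)(2-a)=(3-\Gamma)a$. ∎
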